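# Conformal Symplectic Coordinates for Mechanical Systems with Generic Friction, and an Obstruction in Two Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal symplectic neural flows are designed for mechanical systems whose friction is a constant multiple of the momentum. Anisotropic, position-dependent or nonlinear friction breaks this structure, and in general no smooth change of coordinates restores it. We determine when a continuous change of coordinates does.

For $d\neq2$, a gradient-like Morse–Smale flow on $\mathbb R^{2d}$ with a compact absorbing domain is globally conjugate to a smooth conformal Hamiltonian flow if and only if no equilibrium has more than $d$ unstable directions. This covers every confining Morse potential with generic smooth positive friction. Without genericity, and still for $d\ne2$, every smooth damped system with a confining potential is approximated on compact sets and finite horizons by a CoSynFlow in smooth coordinates.

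For $d=2$, both conclusions about mechanical systems hold for confining Morse potentials with at most one local maximum. With two local maxima, we construct a friction law for which no conjugacy exists. The obstruction is a knotted stable manifold.

## 1 Introduction

Building geometry into a model helps only when the dynamics possess that geometry. CoSynFlow, introduced by Xu and Yaguchi [1], learns solution maps that satisfy
$$\phi_t^*\omega=e^{\gamma t}\omega,\qquad \gamma<0,$$
exactly, and it approximates every flow with this property. The experiments of [1] also show that an exactly enforced but incorrect structure can be worse than none. It is therefore important to know which dissipative systems are conformal symplectic.

In position and momentum coordinates, the friction must be precisely $\gamma p$. Two oscillators with different damping rates are already excluded. A model can, however, learn its coordinates together with its dynamics. We ask which systems become conformal symplectic when it does.

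This question raises three difficulties. First, the eigenvalues of a conformal symplectic field occur in pairs with sum $\gamma$, which rules out smooth coordinates in general. Second, a potential with several wells has saddles, connecting orbits and basin boundaries, and one coordinate change must match all of them. Third, unstable manifolds of conformal symplectic flows are isotropic. The known ways of making a submanifold isotropic can create new connecting orbits and so change the dynamics.

We deform the vector field to a conformal symplectic one without passing through a bifurcation, and then integrate the deformation to a change of coordinates. The contributions are as follows.

- **Exact characterization.** For $d\ne2$, a gradient-like Morse–Smale flow is conformal Hamiltonian in continuous coordinates exactly when its unstable dimensions are at most $d$. The conjugacy preserves time, holds on the whole phase space, and exists for every $\gamma<0$.
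- **Universality for general friction.** For $d\ne2$, CoSynFlow in smooth coordinates approximates every smooth damped mechanical system with a confining potential, on compact sets and finite horizons. No variables are added, and the model is exactly conformal symplectic for the transported form.
- **A threshold in two degrees of freedom.** For $d=2$, both results hold for confining Morse potentials with at most one local maximum, with generic positive friction in the exact statement. Exact conjugacy can fail with two local maxima.

## 2 Related Work

**Structure-Preserving Learning with Dissipation.** CoSynFlow [1] and CSympNet-ID [2] approximate targets that are already conformal symplectic in the sense of [6]. Nonscalar damping is explicitly left to future work in [2]. SympFlow [3] treats dissipation by doubling the phase space, an idea that goes back to Bateman [7]. Poisson neural networks [4] and Neural Symplectic Form [5] learn the coordinates or the form for conservative systems. We take the conjugated architecture from [4].

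**Hamiltonian Descriptions of Friction.** The classical inverse problem seeks a variational principle in the given position coordinates, and it often has no solution [8]. The spectral obstruction to a smooth conformal symplectic structure is the pairing rule [9]. Forms with general time dependence avoid it [10], but do not give an autonomous conformal Hamiltonian system. A single globally attracting hyperbolic equilibrium is covered by the Grobman–Hartman theorem. We know of no earlier global conjugacy result for general friction and several wells.

**Weinstein Structures and Structural Stability.** The closest result is the existence theorem of Eliashberg [11], in the Weinstein form [12] developed by Cieliebak and Eliashberg [13]. On an almost complex domain of dimension $2d\ge6$, it realizes a prescribed Morse *function* with indices at most $d$ as a Lyapunov function of some Liouville field. We prescribe the *flow*, including all its connecting orbits.

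Our handle induction follows theirs. The new step is to carry it out while preserving every transversality relation (Lemmas 3 and 4). Structural stability of Morse–Smale flows is due to Palis and Smale [16]. We prove the time-preserving version that we need, in the spirit of Robbin's functional method [17].

## 3 Preliminaries and Problem Setting

### 3.1 Conformal Hamiltonian Systems

All functions and vector fields are $C^\infty$ unless stated otherwise. Let $\omega=\sum_i dq_i\wedge dp_i$ on $\mathbb R^{2d}$, with matrix $J$. The fields satisfying $\mathcal L_Y\omega=\gamma\omega$ are exactly
$$X_{H,\gamma}=J\nabla H+\gamma(0,p). \tag{1}$$
We write $\phi^t_{H,\gamma}$ for the flow. At an equilibrium the linearization $A$ satisfies $A^\top J+JA=\gamma J$, so its spectrum is invariant under $\mu\mapsto\gamma-\mu$.

### 3.2 Mechanical Systems with General Friction

We consider
$$\dot q=p,\qquad \dot p=-\nabla V(q)-\Gamma(q,p)\,p, \tag{2}$$
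with energy $H_0=\frac12|p|^2+V$. The potential is *confining* if $V\to\infty$ at infinity. It is *Morse* if it has finitely many critical points, all nondegenerate. The friction matrix $\Gamma$ is *positive*, or *nonnegative*, if its symmetric part is everywhere positive definite, or semidefinite. Its skew part is arbitrary.

For example, $\ddot q_i+c_i\dot q_i+q_i=0$ with $0<c_1<c_2<2$ has eigenvalues $-c_i/2\pm \mathrm i\sqrt{1-c_i^2/4}$. Pairing would force $\gamma=-c_1=-c_2$. Thus no $C^1$ diffeomorphism turns this system into (1).

### 3.3 The Conjugacy Problem

We call a field $X$ on $\mathbb R^{2d}$ *gradient-like* if there are a compact domain $W$ with smooth boundary and a function $E$ on $W$ such that:

- every forward orbit enters $W$, and $\partial W$ is the maximal level set of $E$;
- $X$ has finitely many zeros, all hyperbolic and interior to $W$;
- $dE(X)<0$ at every other point of $W$.

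Such a field is *Morse–Smale* if all its stable and unstable manifolds meet transversally. The *index* of an equilibrium $a$ is $\dim W^u(a)$.

Let $\varphi^t$ be the flow of $X$. A *conjugacy* to (1) is a continuous injection $h:\mathbb R^{2d}\to\mathbb R^{2d}$ with
$$h\circ\varphi^t=\phi^t_{H,\gamma}\circ h\qquad\text{for all }t\ge0. \tag{3}$$
Its image is open. We do not require surjectivity, because nonlinear friction can cause blow-up in backward time.

## 4 Methodology: Learned Coordinates

### 4.1 The Conjugated Model

A CoSynFlow $\widehat\Phi^t_\theta$ composes gradient shears with momentum scalings whose factors multiply to $e^{\gamma t}$. For a diffeomorphism $g$ of $\mathbb R^{2d}$, independent of time, put
$$\Psi^t=g^{-1}\circ\widehat\Phi^t_\theta\circ g. \tag{4}$$
Then $(\Psi^t)^*(g^*\omega)=e^{\gamma t}g^*\omega$ for all parameters. The expressive power of (4) depends on which flows are conjugate to (1).

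### 4.2 Deformation without Bifurcation

We build the symplectic form on the sublevel sets of $E$, one equilibrium at a time. To pass an equilibrium, its unstable manifold must meet the preceding level in an isotropic sphere.

That level is stratified by the stable manifolds of the lower equilibria. We make the sphere isotropic near one stratum at a time, beginning with the largest codimension. Each correction preserves its own stratum. It is confined to so thin a neighborhood that no tangency with another stratum appears. The last correction takes place inside the basins of the sinks, where transversality imposes no condition.

## 5 Theoretical Guarantees

Theorem 1 characterizes the flows with exact conformal symplectic coordinates. Theorem 2 gives approximation without generic friction. Theorem 3 shows that the extra hypothesis of Theorem 1 for $d=2$ cannot be dropped. The appendix contains complete proofs.

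**Theorem 1 (Exact characterization).** *Let $X$ be a gradient-like Morse–Smale field on $\mathbb R^{2d}$, and let $\gamma<0$. If $d=2$, assume that at most one equilibrium has index $2$. Then a smooth $H$ and a conjugacy (3) exist if and only if every equilibrium has index at most $d$.*

*In that case $X_{H,\gamma}$ can be chosen complete, and $h$ and $h^{-1}$ locally Hölder. If $X$ is complete, $h$ can also be chosen onto, with diffeomorphisms $g_i$ such that $g_i\to h$ and $g_i^{-1}\to h^{-1}$ locally uniformly.*

**Corollary 1 (Generic friction).** *Let $V$ be confining and Morse, with at most one local maximum if $d=2$. For an open dense set of positive frictions in the Whitney $C^\infty$ topology, and every $\gamma<0$, system (2) is conjugate to a system (1).*

All four benchmark potentials of [1] satisfy these hypotheses. The Hamiltonian $H$ is generally not the mechanical energy, and $h$ mixes positions and momenta.

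*Proof sketch.* Eigenvalue pairing gives necessity. For sufficiency, the construction of Section 4.2 joins $X$, through Morse–Smale fields, to the negative of a Liouville field. Uniqueness theorems identify the resulting symplectic manifold with standard $\mathbb R^{2d}$. A canonical bounded solution of the variational equation along the path integrates to $h$.

**Theorem 2 (Uniform approximation).** *Let $V$ be confining and $\Gamma$ nonnegative. If $d=2$, assume also that $V$ is Morse with at most one local maximum. Let $\varphi^t$ be the flow of (2). For every compact $K$, every $T,\varepsilon>0$ and every $\gamma<0$, there is a model (4) with*
$$\sup_{z\in K}\ \sup_{t\in[0,T]}\|\Psi^t(z)-\varphi^t(z)\|<\varepsilon .$$

*Proof sketch.* Perturb the system so that Corollary 1 applies, replace $h$ by a nearby diffeomorphism, and apply the approximation theorem of [1].

**Theorem 3 (Obstruction for $d=2$).** *There are a confining Morse potential on $\mathbb R^2$ with two local maxima and a positive friction such that (2) is gradient-like and Morse–Smale, with all indices at most $2$, but is not conjugate to (1) for any smooth $H$ and any $\gamma<0$.*

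*Proof sketch.* Friction can steer the stable manifold of one maximum so that it meets a large energy sphere in the square knot. In a conformal Hamiltonian system this manifold would be a Lagrangian disc, which that knot cannot bound.

## 6 Conclusion

For $d\neq2$, the only obstruction to continuous conformal symplectic coordinates for a gradient-like Morse–Smale flow is an index bound, and damped mechanical systems always satisfy it. Scalar friction is therefore a much weaker restriction once the coordinates are learned. Since every $\gamma<0$ works, the latent dissipation rate cannot be identified if arbitrary continuous coordinates are allowed.

The results give existence for each system, without bounds on network size or a training guarantee. We do not settle whether Theorem 2 holds for $d=2$ with several local maxima.

## Appendix A Proofs

### A.1 Results Used

Let $(\Sigma^{2d-1},\xi=\ker\alpha)$ be a contact manifold. An immersion is *isotropic* if it pulls $\alpha$ back to zero, and *Legendrian* if it also has dimension $d-1$. A bundle monomorphism into $\xi$ is isotropic if $d\alpha$ vanishes on its image.

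A *formal isotropic embedding* is an embedding $f:S\to\Sigma$ with a path of monomorphisms $TS\to T\Sigma$ over $f$, from $Df$ to an isotropic one. It is *genuine* where the path is constant.

A *Weinstein domain* is a compact symplectic manifold $(W,\Omega)$ with a field $Z$ and a Morse function $E$. One requires that $\mathcal L_Z\Omega=\Omega$, that $dE(Z)\ge c(|Z|^2+|dE|^2)$, and that $\partial W$ be the regular maximal level of $E$. Its *completion* continues the flow of $Z$ along $\partial W\times[0,\infty)$. When the critical values are distinct, it is *flexible* if the attaching sphere of each point of index $d$ is loose. Looseness enters only through (H2) and (H3).

**(H1)** [15; 13, Ch. 7]. An isotropic monomorphism that is the differential of its base map outside a compact set is homotopic, through isotropic monomorphisms and with compact support, to the differential of an isotropic immersion. Isotropic immersions are also microflexible: a parametrized deformation given outside a compact set extends over the whole manifold, after enlarging that set slightly and shrinking the parameter range.

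**(H2)** [13, Ch. 7; 14]. Let $S$ be closed and connected, with $\dim S<d-1$ or $\dim S=d-1\ge2$. A formal isotropic embedding that is genuine near a closed set $A\ne S$ is homotopic to a genuine one, through formal isotropic embeddings and relative to $A$. The underlying isotopy can be taken $C^0$-small. In the Legendrian case the result can be taken loose.

**(H3)** The completion of a flexible Weinstein ball of dimension $2d\ge6$ is symplectomorphic to standard $\mathbb R^{2d}$ [13, Chs. 11 and 14]. The same holds for a four-dimensional Weinstein domain with boundary $S^3$ [23, 24] and, by Moser's argument, for a Weinstein disc.

**(H4)** [18]. Suppose that a linear skew-product flow over a compact metric space has no nonzero bounded orbit, and has the same stable dimension over all minimal sets. Then it has a uniform exponential dichotomy.

The facts from three-dimensional topology are stated where they are used.

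### A.2 Proof of Theorem 1

*Necessity.* Let $a$ have index $k$. By pairing, the linearization at $h(a)$ has at least $d$ eigenvalues with negative real part. The corresponding local stable manifold is a disc of dimension at least $d$, and $h^{-1}$ embeds it in the local stable manifold of $a$. Hence $d\le2d-k$.

From now on all indices are at most $d$.

*Normalization.* At each equilibrium, add to $E$ a small cut-off quadratic Lyapunov form. Then $dE(X)\le-c|z|^2$ in local coordinates, so $E$ is Morse and its Morse indices are the indices of $X$. Transversality allows Smale's rearrangement [20, §4], which changes $E$ but not $X$. We may thus number the equilibria $a_1,\dots,a_\nu$ so that $E$ increases strictly and the index does not decrease.

The flow retracts $\mathbb R^{2d}$ onto $W$, and the complement of $W$ is a product $\partial W\times(0,\infty)$. So $W$ is contractible, and $\partial W$ is simply connected if $d\ge2$. Hence $W$ is a ball for $d=1$, and for $d\geq3$ by the h-cobordism theorem. For $d=2$, Perelman's theorem gives $\partial W\cong S^3$.

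Let $\widehat W=W\cup(\partial W\times[0,\infty))$, with $X=-\partial_r$ on the added end. The flow identifies $\mathbb R^{2d}$ with an open forward-invariant subset of $\widehat W$, which is all of $\widehat W$ if $X$ is complete. Adding a hyperbolic source at infinity gives a closed manifold $\overline W$.

*Adjoint solutions.* An adjoint solution is a covector $\eta(t)$ transported along an orbit. In coordinates, $\dot\eta=-DX^\top\eta$. It is bounded as $t\to+\infty$ exactly when it is conormal to the stable manifold containing the orbit, and it then tends to zero. The same holds in backward time with unstable manifolds. Hyperbolicity and transversality are therefore equivalent to:

**(N)** No nonzero adjoint solution is bounded on $\mathbb R$.

Under (N) there is a constant $C$ such that every forward-bounded adjoint solution satisfies
$$|\eta(t)|\le C|\eta(0)|,\qquad t\ge0. \tag{5}$$
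Otherwise, normalize a sequence of violating solutions at their maxima and shift those times to zero. A subsequence converges to a solution excluded by (N).

By (5), the union of the conormal bundles of all stable manifolds is closed. The same is true for unstable manifolds.

A *deformation* is a smooth path of fields $X_s$ on $\overline W$ with fixed zeros, each satisfying (N). We require $dE(X_s)<0$ on $W$ away from the zeros, and that $X_s$ be a positive constant multiple of $X$ outside $W$.

**Lemma 1.** *The endpoints of a deformation are conjugate by a bi-Hölder homeomorphism fixing $\infty$. This homeomorphism is a uniform limit of diffeomorphisms fixing $\infty$, whose inverses also converge.*

*Proof.* Embed $\overline W$ in some $\mathbb R^D$, with nearest-point projection $\pi$, and extend $X_s$ by $X_s(\pi z)-(z-\pi z)$. The normal bundle contracts at rate one, so (N) persists. Along an orbit $z(t)$ in $\overline W$, put $A=DX_s(z(t))$ and consider
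$$\dot v=Av+\partial_sX_s(z),\qquad \dot\eta=-A^\top\eta-v. \tag{6}$$

For a bounded solution of the homogeneous system, $\frac d{dt}\langle v,\eta\rangle=-|v|^2$. Thus $v\in L^2$, and $v\to0$ at both ends because $\dot v$ is bounded. Integration gives $v=0$, and (N) gives $\eta=0$.

The minimal sets in $\overline W\times[0,1]$ are equilibria, where the homogeneous system has stable dimension $D$. By (H4), system (6) has a unique bounded solution, given by a Green's function bounded by $Ce^{-2\kappa|t-\tau|}$ for some $\kappa>0$.

Define $v_s(z(0))=v(0)$. Uniqueness gives $v(t)=v_s(z(t))$. The normal component of $v$ is bounded and solves a homogeneous contracting equation, so $v_s$ is tangent to $\overline W$.

Put $\|f\|_\kappa=\sup_te^{-\kappa|t|}|f(t)|$. For two orbits $z,z'$, the difference of their bounded solutions has forcing $O(|z-z'|)$. Therefore
$$\|v_s\circ z-v_s\circ z'\|_\kappa\le C\|z-z'\|_\kappa. \tag{7}$$
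The same comparison for different $s$ shows that $v_s(z)$ is jointly continuous.

Let $\zeta(s)$ be any integral curve of $v_s$, and let $z_s$ be the orbit of $X_s$ through $\zeta(s)$. Both $\partial_sz_s(t)$ and $v_s(z_s(t))$ solve the first equation of (6), with the same initial value. Hence $s\mapsto z_s(t)$ is an integral curve for every $t$.

For two integral curves, (7) and Gronwall's inequality give
$$\|z_s-z_s'\|_\kappa\le e^{C}\|z_{s_0}-z'_{s_0}\|_\kappa\qquad(s,s_0\in[0,1]).$$
Integral curves are thus unique, and the time-one map of $v_s$ conjugates $X_0$ to $X_1$. Since $|z(t)-z'(t)|\le C\min(1,e^{C|t|}|z(0)-z'(0)|)$, this map and its inverse are Hölder.

Finally, $v_s(\infty)=0$. Approximate $v_s$ uniformly by smooth fields vanishing there. By compactness and uniqueness of integral curves, their flows and inverse flows converge uniformly. ∎

*Local models.* Write $Z=-X$. At an equilibrium of index $k$, use Morse coordinates $(x,y,w)\in\mathbb R^k\times\mathbb R^k\times\mathbb C^{d-k}$, in which $E$ is a constant plus $Q=-|x|^2+|y|^2+|w|^2$. The model field and form are
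$$Z_0=\left(-\tfrac12x,\ \tfrac32y,\ \tfrac12w\right),\qquad \Omega_0=dy\wedge dx+\omega_{\mathbb C^{d-k}}. \tag{8}$$
They satisfy $\mathcal L_{Z_0}\Omega_0=\Omega_0$. Reflecting one coordinate if necessary, we make all the forms $\Omega_0$ induce the same orientation of $W$.

Throughout, $\chi_\delta$ is a cutoff with values in $[0,1]$, equal to $1$ near $0$ and supported in $[0,\delta)$, with $|\rho\chi_\delta'(\rho)|\le\delta$.

**Lemma 2.** *After a deformation, $Z=Z_0$ near every equilibrium in $W$.*

*Proof.* Treat one equilibrium at a time, and set $X_s=X+s\chi_\delta(|z|)(-Z_0-X)$. By convexity, $dE(X_s)<0$ away from the zeros.

Near the equilibrium, $DX_s$ differs by $O(|z|+\delta)$ from a convex combination of $DX(0)$ and $-DZ_0$. The form $Q$ decreases strictly for both, and its matrix is its own inverse. So on a fixed neighborhood, for small $\delta$, adjoint solutions satisfy
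$$\tfrac d{dt}Q(\eta)\ge c|\eta|^2. \tag{9}$$

Suppose (N) fails along a sequence $\delta\to0$. Normalize the offending solutions by $|\eta(0)|=1$ and $|\eta|\le2$. A subsequence converges locally uniformly to a bounded Lipschitz $\eta$ along an orbit of $X$.

If this orbit is not the chosen equilibrium, then $\eta$ is an adjoint solution of $X$, contrary to (N). If it is, the integrated form of (9) holds on $\mathbb R$. This gives $\eta\in L^2$, then $\eta\to0$ at both ends, and then $\eta=0$, a contradiction. ∎

*Admissible isotopies.* Choose regular values $c_j$ between $E(a_j)$ and $E(a_{j+1})$. Put $W_j=\{E\le c_j\}$ and $W_\nu=W$. After a time change, which is a deformation, $dE(Z)=1$ on thin collars $c_j\le E\le c_j+\epsilon$.

Fix $a=a_j$, of index $n\ge1$, and let $\Sigma=\partial W_{j-1}$. Write its collar as $\Sigma\times[0,\epsilon]$, with $Z=\partial_r$. Put
$$S=W^u(a)\cap\Sigma\cong S^{n-1},\qquad B_b=W^s(b)\cap\Sigma .$$
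Let $\Sigma_b$ be the open set obtained by removing the strata $B_{b'}$ with $E(b')>E(b)$. Then $B_b$ is closed in $\Sigma_b$.

Let $\mathcal S,\mathcal U\subset T^*\Sigma$ be the unions of the conormal bundles to the traces of all stable, respectively unstable, manifolds. They are closed cones that meet only in the zero section.

Given an isotopy $g_s$ of $\Sigma$, put $G_s(z,r)=(g_{s\psi(r)}(z),r)$, where the cutoff $\psi$ is $1$ near $0$ and $0$ near $\epsilon$. Replace $Z$ on the collar by $(G_s)_*\partial_r$. An orbit of $X$ that enters the top at $z$ now leaves the bottom at $g_s(z)$. This is a deformation exactly when $(g_s)_*\mathcal U$ and $\mathcal S$ meet only in the zero section for every $s$.

We call such isotopies *admissible*. When applying several in succession, we keep the names $S$ and $\mathcal U$ for their current images.

**Lemma 3.** *Let $Y_s$ be a time-dependent field on $\Sigma$. Suppose that either*

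*(a) $Y_s$ is compactly supported in $\Sigma_b$ and tangent to $B_b$, or*

*(b) $Y_s$ vanishes on $S$.*

*Then some admissible isotopy, supported in the support of $Y$, agrees with the flow of $Y_s$ near $B_b$, respectively near $S$.*

*Proof.* (a) Choose $t_0$ so that $\varphi^{t_0}$ takes a neighborhood of $B_b\cap\operatorname{supp}Y$ into the model chart at $b$. Use $u=x\circ\varphi^{t_0}$ as normal coordinate, and let $\theta$ denote coordinates along $B_b$.

An orbit with small $u\neq0$ stays in the chart for a time $t$ with $e^{t/2}\ge c/|u|$. During that time the $(y,w)$ components of an adjoint solution grow by at least $e^{t/2}$. Hence (5) gives
$$|\eta_\theta|\le C|u|\,|\eta|\qquad(\eta\in\mathcal S). \tag{10}$$

Let $g_s$ be the flow of $\chi_\delta(|u|)Y_s$. It preserves $B_b$, so it creates no tangency on $B_b$. The $u$ component of $Y_s$ and its $\theta$ derivatives are $O(|u|)$. Along any other trajectory in the tube, $|u|$ therefore stays comparable to a constant $\rho\le\delta$.

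For a covector transported by $g_s$, put $\zeta=\eta_\theta/\rho$. The transport equation gives
$$|\dot\eta_u|\le C(|\eta_u|+\delta|\zeta|),\qquad |\dot\zeta|\le C(|\eta_u|+|\zeta|),$$
with $C$ independent of $\delta$.

Start at time $s$ with a covector in $\mathcal S$, normalized by $|\eta_u|=1$. By (10), $\zeta$ is bounded initially. Gronwall's inequality keeps it bounded back to time $0$, and for small $\delta$ the first inequality keeps $|\eta_u|$ bounded below.

The normalized pullback is thus within $O(\delta)$ of the unit conormal bundle of a fixed compact part of $B_b$. That compact set is disjoint from the closed set $\mathcal U$. So $g_s$ is admissible for small $\delta$.

(b) Take tubular coordinates $(u,\theta)$ around $S$ and cut off in the same way. Now $Y_s$ and $\partial_\theta Y_s$ are $O(|u|)$, so
$$|\dot\eta|\le C|\eta|,\qquad |\dot\eta_\theta|\le C\delta|\eta|.$$
Over $S$, the closed set $\mathcal U$ equals the conormal bundle of $S$. Its unit covectors in the tube therefore have $\eta_\theta=o(1)$ as $\delta\to0$. Their images stay nearly conormal to $S$, and hence avoid $\mathcal S$. ∎

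*Making the sphere isotropic.* For the next two lemmas, suppose that $W_{j-1}$ carries a symplectic form $\Omega$ with $\mathcal L_Z\Omega=\Omega$, equal to (8) near each equilibrium. Then $\alpha=\iota_Z\Omega|_\Sigma$ is a contact form. Put $\xi=\ker\alpha$.

**Lemma 4.** *Let $d\ge3$ and $n\geq2$. Every formal isotropic structure on $S$ is homotopic, over an admissible isotopy, to a genuine one. If $n=d$, the result can be taken loose.*

*Proof.* Treat the lower equilibria $b$ of index $k\ge1$ in decreasing order. Suppose the structure is genuine near all higher strata. Put
$$B=B_b,\qquad M=S\cap B,\qquad m=d-k,\qquad l=\dim M=n-1-k\le m-1.$$
We may assume $M\ne\emptyset$, so $m\ge1$. The structure is genuine near $M$ outside a compact subset of $M$.

We shall make it genuine near all of $M$ by a compactly supported isotopy of $\Sigma_b$ that preserves $B$. Lemma 3(a) then makes that isotopy admissible without changing its germ. Away from $M$, the formal structure is carried along by homotopy lifting. All homotopies below have compact support.

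*Step 1: coordinates.* Identify a neighborhood of $B$ with an open set of orbits of (8). Where $x=w=0$, we have $\iota_{Z_0}\Omega_0=\frac32y\,dx$ with $y\ne0$. So an isotropic submanifold transverse to $B$ avoids these orbits. They have codimension $2m>l$ in $B$, and a small isotopy moves the rest of $M$ off them.

The orbits with $w\ne0$ are parametrized by $\mathbb R^k\times\mathbb R^k\times N$, where $N=S^{2m-1}$ has its standard contact form $\alpha_N$. The contact form on this space is $\frac32y\,dx+\frac12x\,dy+\alpha_N$. Changing the $N$ coordinate by the Reeb flow for time $\frac12x\cdot y$ turns it into
$$y\,dx+\alpha_N .$$

The relevant part of $B$ is $\{x=0\}\setminus F$. Here the closed set $F$ consists of orbits coming from equilibria below $\Sigma$. By transversality and the index bound, $F$ is a finite union of submanifolds of dimension at most $m-1$.

Parametrize the germ of $S$ along $M$ by
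$$f(x,\mu)=(x,\,y(x,\mu),\,\iota(x,\mu)),\qquad \mu\in M. \tag{11}$$
Such a map is isotropic exactly when every $\iota(x,\cdot)$ pulls $\alpha_N$ back to zero and $y=-\alpha_N(\partial_x\iota)$.

*Step 2: reduction of the formal data.* Symplectically, $\xi\cong\mathbb R^k_x\oplus\mathbb R^k_y\oplus\xi_N$. At a point of $M$, let $I$ be the space of isotropic monomorphisms $\mathbb R^k\oplus TM\to\xi$. Let $I'$ consist of those whose $x$ component is the projection to $\mathbb R^k$.

An element of $I'$ has the form
$$e_i\mapsto(e_i,Pe_i,\beta_i),\qquad v\mapsto(0,Rv,Lv).$$
Isotropy says that $L$ is isotropic, and it determines $Rv$ from the pairings of the $\beta_i$ with $Lv$. It also determines the skew part of $P$. In particular, injectivity is equivalent to injectivity of $L$. So $I'$ fibers, with contractible fibers, over the isotropic monomorphisms $L:TM\to\xi_N$.

Up to homotopy, $I'\subset I$ is therefore the inclusion
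$$U(m-1)/U(d-n)\subset U(d-1)/U(d-n).$$
This pair is $(2m-2)$-connected, since $U(d-1)/U(m-1)$ is. As $l\le2m-2$, we can deform the given isotropic monomorphism over $M$ into $I'$.

*Step 3: an isotropic germ.* Apply (H1) to $L$. This deforms $\iota(0,\cdot)$ to an isotropic immersion, with a covering homotopy of isotropic monomorphisms. By microflexibility, extend the immersion to a family $\iota_1(x,\cdot)$ that agrees with the old family outside a compact set. With $y_1=-\alpha_N(\partial_x\iota_1)$, we obtain an isotropic germ $f_1$ of the form (11).

Contact isotopies of $N$, applied to single local sheets, move any chosen image point in any direction. Since $l+(m-1)<2m-1$, a generic small perturbation of this kind makes $f_1(0,\cdot)$ an embedding that misses $F$.

The homotopy from $f(0,\cdot)$ to $f_1(0,\cdot)$ takes place in $\mathbb R^k\times N$, where
$$2l+1\le l+(m-1)+1\le 2m-1<k+2m-1 .$$
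This is where $k\ge1$ is needed. By general position, we may take the homotopy to be an isotopy that misses $F$.

Extend it to a path of germs (11) from $f$ to $f_1$. These germs are embeddings transverse to $B$. Their velocity has zero $x$ component, so it extends to a compactly supported field tangent to $B$.

*Step 4: the formal class.* The homotopy of $L$ lifts to $I'$ with endpoint $Df_1$, because the fibers are contractible. The transported formal structure over $M$ is then a loop of real monomorphisms based at $Df_1$.

The space of monomorphisms $\mathbb R^{n-1}\to\mathbb R^{2d-1}$ is $(2d-n-1)$-connected, and $l+1\le d-1\le2d-n-1$. So the loop contracts. The structure is now genuine near $M$, which completes the step for $b$.

*Step 5: the sinks.* The structure is now genuine near the closed union $C_0$ of all strata of positive codimension. Apply (H2) relative to a small closed neighborhood of $S\cap C_0$. A sufficiently $C^0$-small isotopy extends to an ambient isotopy supported in $\Sigma\setminus C_0$. There $\mathcal S$ is the zero section, so this isotopy is admissible. ∎

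Extend the model form at $a$ along the flow by $\mathcal L_Z\Omega_a=\Omega_a$. Near $S\times[0,\epsilon]$ it equals $d(e^r\alpha_a)$, where $\alpha_a$ is a contact form for which $S$ is isotropic.

**Lemma 5.** *Let $d=2$, and let $a$ be the only equilibrium of index $2$. An admissible isotopy makes $S$ Legendrian for $\xi$, with the contact framing given by $\alpha_a$.*

*Proof.* Here $a$ is the last equilibrium, and $\Sigma\cong S^1\times S^2$ because $W$ is contractible. The strata of the saddles are disjoint $2$-spheres, which cut $\Sigma$ into $3$-spheres with holes. Every isotopy preserving these $2$-spheres is admissible.

Surgery on $S$ yields $S^3$. By Gabai's theorem [25], only the unknot in $S^3$ has a surgery yielding $S^1\times S^2$. So, up to an orientation-preserving diffeomorphism, the framed knot $S$ is the attaching circle of the standard Weinstein $2$-handle that cancels a $1$-handle. Hence $S$ is Legendrian, with the required framing, for some tight positive contact structure $\xi'$. The structure $\xi$ is also tight, since it is fillable.

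We use Giroux's theory [22; 21, §4.8]. A generic sphere in a tight manifold has a transverse contact vector field and a connected dividing curve. Every foliation divided by that curve can be made the characteristic foliation by an isotopy transverse to the field.

Perturb each sphere so that its intersections with $S$ lie on distinct leaves running from a source to a sink. Push the dividing curve along those leaves until it passes through these points. Transversality of a contact field depends only on the restriction of its Hamiltonian to the sphere, so we may choose the Hamiltonian to vanish on $S$. The field is then tangent to $S$, also after the Hamiltonian is cut off.

Giroux's isotopy therefore keeps the sphere transverse to $S$. Use it to realize the foliation induced by $\xi$, which by (8) consists of meridians joining two poles. Extend these motions to an ambient isotopy preserving $S$, and pull $\xi'$ back. Now $\xi'$ and $\xi$ induce the same oriented foliations on the original spheres.

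An isotopy preserving the spheres makes the two structures agree near them. We next make them agree near arcs joining the holes of each piece, using Legendrian approximations with equal twisting. What remains is a union of balls, on which tight structures with the same boundary germ are isotopic relative to the boundary [23]. The resulting isotopy from $\xi'$ to $\xi$ carries $S$ to the required curve. ∎

*The handle induction.* We construct, for successive $j$, a nondegenerate two-form $\Omega$ on $W$ whose restriction to $W_j$ is symplectic, satisfies $\mathcal L_Z\Omega=\Omega$, and equals (8) near the equilibria. Start with a constant form of the chosen orientation. The sinks contribute disjoint balls, on which we homotope it to the model extended by the flow.

Now let $a=a_j$ have index $n\ge1$, and postpone the case $d=n=2$. The part of $W^u(a)$ above the collar is a disc. We may therefore homotope $\Omega$, relative to $W_{j-1}$, so that it equals $\Omega_a$ along that disc.

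Along $S\times[0,\epsilon]$, write $\Omega=e^r(dr\wedge\alpha_r+\beta_r)$. This gives a path of pairs with $\alpha_r\wedge\beta_r^{d-1}\ne0$, from $(\alpha,d\alpha)$ to $(\alpha_a,d\alpha_a)$. The group $GL(2d-1,\mathbb R)$ acts transitively on such pairs. So the path is $\Theta_r^*(\alpha,d\alpha)$, for bundle automorphisms $\Theta_r$ with $\Theta_0=\mathrm{id}$.

In the rest of this step $S$ denotes the original sphere. For a diffeomorphism $g$ of $\Sigma$, call a path of bundle isomorphisms $\Theta_r:T\Sigma|_S\to T\Sigma$ over $g|_S$ a *comparison* if
$$\Theta_0=Dg,\qquad \Theta_\epsilon^*(\alpha,d\alpha)=(\alpha_a,d\alpha_a).$$
Its restriction to $TS$ is a formal isotropic embedding. Homotopies of this restriction lift to comparisons, because the general linear and symplectic groups fiber over the corresponding spaces of frames.

We perform three admissible isotopies, carrying the comparison along.

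1. Lemma 4 makes $\Theta_r|_{TS}$ independent of $r$. For $n=1$ nothing is needed.
2. The path $\Theta_r\circ Dg^{-1}$ is now the derivative, along $g(S)$, of an isotopy fixing $g(S)$. Applying Lemma 3(b) to it makes the comparison constant. The pairs $g^*(\alpha,d\alpha)$ and $(\alpha_a,d\alpha_a)$ then agree along $S$.
3. The strict isotropic neighborhood theorem [21, §6.2] gives an isotopy fixing the sphere, after which $g^*\alpha=\alpha_a$ near $S$. This Moser isotopy preserves the common pair along $S$, so the comparison stays constant. Apply Lemma 3(b) again.

Insert the combined isotopy in the collar, and extend $\Omega|_{W_{j-1}}$ by the new flow to $W_j\setminus W^s(a)$. The extension agrees with $\Omega_a$ near $S\times\{\epsilon\}$. Every orbit that passes close enough to $a$, without converging to it, leaves through that neighborhood. The two forms thus glue to a symplectic form $\Omega'$ on $W_j$ with $\mathcal L_Z\Omega'=\Omega'$.

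It remains to extend $\Omega'$ to a nondegenerate form on $W$. Along $S\times[0,\epsilon]$, compare the path of pairs defined by $G_s^*\Omega$ with the path defined by the comparison at time $s$. They have the same endpoints for every $s$, and they coincide for $s=0$. So they are homotopic relative to their endpoints for $s=1$, when the second path represents $G_1^*\Omega'$.

Hence $\Omega$ and $\Omega'$ are homotopic over the union of $W_{j-1}$ and the new unstable disc. This union is a deformation retract of $W_j$, so homotopy extension gives the required form on $W$.

If $d=n=2$, Lemma 5 replaces the first isotopy. Equality of the framings provides a comparison that is constant on $TS$. This is the last equilibrium, so no further extension is needed.

*Conclusion.* We have deformed $X$ to $-Z$, where $(W,\Omega,Z,E)$ is a Weinstein domain, flexible if $d\ge3$. Constant rescaling deforms $-Z$ to $\gamma Z$. By (H3), $(\widehat W,\Omega)$ is symplectomorphic to $(\mathbb R^{2d},\omega)$. Under this identification $\gamma Z$ is a complete field of the form (1).

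Compose the symplectomorphism with the finitely many conjugacies supplied by Lemma 1, and restrict to $\mathbb R^{2d}\subset\widehat W$. This gives $h$, with all the stated properties. ∎

### A.3 Proof of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Let $\Gamma$ be positive. Since $\dot H_0=-p^\top\Gamma p$, LaSalle's principle shows that every forward orbit converges to an equilibrium. On a large sublevel set of $H_0$, for small $\delta$, the function $E=H_0+\delta\,p\cdot\nabla V$ satisfies
$$\dot E\le-c(|p|^2+|\nabla V|^2).$$
So the system is gradient-like. Its equilibria are hyperbolic, and their indices are the Morse indices of $V$. These are at most $d$, with equality exactly at the local maxima.

It remains to see that transversality is generic, as Kupka and Oliva showed for compact configuration spaces [19]. All connecting orbits lie in a fixed compact set, so (N) is an open condition.

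For density, let $\eta=(\eta_q,\eta_p)\ne0$ be a bounded adjoint solution along a connecting orbit. If $p$ vanished on an interval, the orbit would be constant. If $\eta_p$ did, the adjoint equation would give $\eta=0$. So both are nonzero at some point.

Since $E$ decreases strictly, a variation $\delta\Gamma$ supported near that point can make $\int\eta_p\cdot\delta\Gamma\,p\,dt\ne0$. This Melnikov integral measures the relative motion of the stable and unstable manifolds in the direction $\eta$. They are therefore transverse as families parametrized by $\Gamma$, and parametric transversality gives density. Theorem 1 now applies. ∎

*Proof of Theorem 2.* Orbits from $K$ stay in a compact sublevel set of $H_0$. If $d\ne2$, change $V$ far from that set so that it is quadratic at infinity, and perturb it to a Morse potential. For every $d$, add a small multiple of the identity to $\Gamma$, make it the identity near infinity, and perturb it as in Corollary 1.

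These changes move the flow by less than $\varepsilon/3$ on $K\times[0,T]$. The new field is complete, since its energy grows at most exponentially in backward time.

By Theorem 1, there are a complete field $X_{H,\gamma}$ and a diffeomorphism $g$ such that $g^{-1}\circ\phi^t_{H,\gamma}\circ g$ is within $\varepsilon/3$ of the new flow on $K\times[0,T]$.

Theorem 2 of [1] states that CoSynFlow approximates $\phi^t_{H,\gamma}$ uniformly on a compact set and a finite time interval, provided the trajectories stay in a compact set. Apply it on $g(K)\times[0,T]$. Local uniform continuity of $g^{-1}$ makes the last error smaller than $\varepsilon/3$. ∎

### A.4 Proof of Theorem 3

*The obstruction.* Let $X$ be gradient-like and Morse–Smale on $\mathbb R^4$, with indices at most $2$, and let $a$ have index $2$. By transversality, no orbit from another equilibrium ends at $a$. So $W^s(a)$ meets $\partial W\cong S^3$ in a knot. We claim that if (3) holds, this is not the square knot, the connected sum of the two trefoils.

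By the necessity argument, the linearization at $h(a)$ has exactly two eigenvalues with negative real part. By invariance of domain, its smooth stable manifold coincides near $h(a)$ with the image of the local stable manifold of $a$.

The other two eigenvalues have nonnegative real part, so by pairing the stable ones have real part at most $\gamma$. For tangent vectors $v,v'$ to this manifold and every $\delta>0$,
$$e^{\gamma t}\omega(v,v')=O(e^{(2\gamma+\delta)t}).$$
The stable manifold is therefore Lagrangian.

The image under $h$ of the global attractor is asymptotically stable. It has a compact neighborhood $W'\subset h(W)$ whose smooth boundary is a transverse section of the orbits approaching it [28]. This boundary has a fillable, hence tight, contact structure. The conjugacy and the flow identify $\partial W'$ homeomorphically with $\partial W$, respecting the knots. So $\partial W'$ is the standard contact sphere [23].

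The knot is thus Legendrian and bounds a Lagrangian disc in $W'\subset\mathbb R^4$. Its Thurston–Bennequin number is minus the Euler characteristic of that disc, namely $-1$ [26].

The maximal Thurston–Bennequin numbers of the two trefoils are $1$ and $-6$. For a connected sum, the maximum is the sum of the two maxima plus one [27]. The maximum for the square knot, which is its own mirror image, is therefore $-4$. This proves the claim.

*The potential.* Choose a confining Morse potential with exactly two local maxima $q_1,q_2$, lying above all other critical points. Arrange that $V=V(q_i)-\frac12|q-q_i|^2$ on fixed neighborhoods of them, with
$$V(q_1)=c-\delta,\qquad V(q_2)=c+\delta,$$
for small $\delta$. Start with $\Gamma=I$, and put $a_i=(q_i,0)$.

The energy decreases strictly along nonconstant orbits. So the $3$-sphere $O=\{H_0=c+2\delta\}$ is a topological section of the orbits coming from infinity, and we may read the knots there. Put
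$$\Sigma=\{H_0=c\},\quad \Lambda_1=W^s(a_1)\cap\Sigma,\quad S=W^u(a_2)\cap\Sigma,\quad \Lambda_2=W^s(a_2)\cap O .$$
The three curves are small circles in the regions where the system is linear, and $p\ne0$ on them. The flow identifies $\Sigma\setminus S$ with $O\setminus\Lambda_2$.

Each $\Lambda_i$ is isotopic, over a neighborhood of $q_i$, to the circle $\{q=q_i\}$ in its level. That circle bounds a disc lying over an arc from $q_i$ to the outer boundary of the allowed position region. For $\Lambda_1$, the disc can avoid $S$. Hence $\Lambda_1\cup\Lambda_2$ is a trivial link in $O$.

Let $D\subset\Sigma\cap\{p\neq0\}$ be a small meridian disc of $S$. By the linear model at $a_2$, it can be chosen so that $D\setminus S$ corresponds in $O$ to an annulus between $\Lambda_2$ and a parallel curve $\partial D$. So $\Lambda_1\cup\partial D$ is also a trivial link in $O$.

The square knot is a band sum of the two components of a trivial link. Cho
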